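# The Revenue Loss of Virtual Nesting Under Markov Chain Choice: Buy-Up Versus Diversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much revenue a firm gives up by controlling a network with virtual nesting when customers choose among products. There are $T$ independent customers who follow a common Markov chain choice model with positive first-choice and exit probabilities, and capacities are proportional to $T$. Protection levels may vary over time but are fixed before sales begin, so each leg reacts only to its own inventory. We prove that, on every network, the best such control is within a constant of the optimal dynamic policy for all fares and almost all capacities if and only if customers never divert, that is, never substitute onto a leg that the refused product does not use. If they do divert, the loss is of order $\sqrt T$ on an open set of fares and capacities.

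For parallel flights, and for hub networks in which diversion occurs only among local products on the same side of the hub, we find the order of the loss for almost every instance. It is bounded if the legs that sell out in the deterministic linear program can be matched to distinct, partially offered products that use them. Otherwise it is of order $\sqrt T$. The bounded losses are attained with four virtual classes per leg, schedules with $O(\log T)$ pieces, and no reoptimization.

*Key words:* choice behavior; network revenue management; virtual nesting; protection levels; bounded loss

## 1. Introduction

Virtual nesting reduces network capacity control to one comparison on each flight leg. Products are grouped into virtual classes, and a product is offered when every leg it uses has more seats than the relevant protection level (Smith et al. 1992). On a single leg, time-dependent protection levels are optimal for many choice models, including the Markov chain model (Talluri and van Ryzin 2004, Feldman and Topaloglu 2017). On a network they are a restriction, because no leg sees the inventory of any other.

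Bertsimas and de Boer (2005) tune virtual nesting controls by simulation. Van Ryzin and Vulcano (2008) extend this approach to customers with preference lists and give a stochastic gradient method that converges to stationary points. Their customers may *buy up* to another fare or *divert* to another flight or route. They note that the restriction to virtual nesting is a limitation, and they leave its cost open.

The benchmark for this cost has become demanding. Policies based on one deterministic linear program (LP) are asymptotically optimal (Cooper 2002, Liu and van Ryzin 2008), but they typically lose order $\sqrt T$ over $T$ customers. Jasin and Kumar (2012) reduce the loss to a constant by re-solving a nondegenerate LP. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove nondegeneracy for independent demand, and Li et al. (2026) remove it for multinomial logit (MNL) choice. All of these policies use the inventory of the whole network. For the traditional controls the evidence is less favorable: Jasin and Kumar (2013) show that re-solving LP-based booking limits or bid prices need not improve the order of the loss. The constant-loss results for protection levels of Arlotto and Gurvich (2019) and Arlotto et al. (2026) concern a single resource.

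In this paper, we determine when virtual nesting meets the constant-loss benchmark. We assume stationary Markov chain choice and allow protection levels to follow a schedule computed in advance. There are three results.

First, we characterize the harmless substitution patterns on every network (Theorem 3). The loss is bounded for all fares and almost all capacities exactly when there is no diversion. Thus buy-up of any strength costs only a constant at almost all capacities. A single diverting transition produces a loss of order $\sqrt T$ on an open set of instances, however the classes and levels are chosen.

Second, we identify the affected instances on parallel flights and on a class of hub networks (Theorem 2). Parallel flights are the setting of Zhang and Cooper (2005) and of most examples in van Ryzin and Vulcano (2008). For almost every instance, a matching condition on the LP solution decides between a bounded loss and a loss of order $\sqrt T$.

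Third, we construct the controls (Theorem 1). The legs take turns closing their partially offered products. Each turn corrects the inventory of one leg and disturbs the others, and a round of turns carries out a Gauss–Seidel sweep on the LP's capacity equations. Step-function schedules suffice for substitution within itineraries and for matched hub networks. Their loss bound falls geometrically in the number of steps until it reaches a constant. A single-leg example shows that the decay cannot be faster than geometric.

The paper proceeds as follows. Section 2 gives the model, and §3 gives the control and its guarantee. Section 4 contains the two characterizations and examples, and §5 concludes. The appendices complete the proofs.

### 1.1. Notation

We write $e_i$ for a unit vector, $|w|$ for the maximum norm of a vector, and $a^+=\max\{a,0\}$. A *chain* is a family of sets ordered by inclusion. The letter $C$ denotes a positive constant that may change from line to line. It never depends on $T$ or on the number of rounds $K$.

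## 2. Model Formulation

There are $m$ legs and $n$ products, with incidence matrix $A\in\{0,1\}^{m\times n}$. We use $A_j$ both for column $j$ and for the nonempty set of legs that product $j$ uses. The fare is $r_j>0$. One customer arrives in each period $t=1,\dots,T$. The inventory after period $t$ is $x(t)$, and $x(0)=\lfloor Tc\rfloor$ for a positive vector $c$.

A policy uses the history to choose an offer set $S_t$ among the products with seats available. Its *loss* is the optimal expected revenue minus its own.

### 2.1. Virtual Nesting Policy

Product $j$ has a fixed virtual class $v_i(j)\ge1$ on each leg $i\in A_j$. Each leg has deterministic protection levels
$$0=y_{i0}(t)\le y_{i1}(t)\le y_{i2}(t)\le\cdots\le\infty .$$
Product $j$ is offered in period $t$ if and only if
$$x_i(t-1)>y_{i,v_i(j)-1}(t)\qquad\text{for all } i\in A_j .$$
We call the right side the *threshold* of $j$ on leg $i$. This is the theft nesting rule of van Ryzin and Vulcano (2008), with integer sales and time-dependent levels.

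Let $L_T$ be the infimum of the loss over all such controls, with any number of classes.

### 2.2. Demand Model

Customers are independent and follow a common Markov chain choice model (Blanchet et al. 2016). A customer first considers product $j$ with probability $\lambda_j$. She buys one unit if it is offered. Otherwise she moves to product $l$ with probability $\Gamma_{jl}$, or leaves with the remaining probability. We assume throughout that
$$\lambda_j>0,\qquad \lambda_0:=1-\sum_j\lambda_j>0,\qquad \sum_l\Gamma_{jl}<1 .$$
Running the chain until it exits gives her a preference list, which is empty with probability $\lambda_0$. The model includes independent demand and MNL segments with disjoint consideration sets.

There is **diversion** if $\Gamma_{jl}>0$ for some $j,l$ with $A_l\not\subseteq A_j$. Substitution is **within itineraries** if $\Gamma_{jl}>0$ implies $A_l=A_j$.

We call the model a **hub model** if the legs can be labeled inbound and outbound so that:

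- each product is *local* (one leg) or *connecting* (one leg of each kind);
- $\Gamma_{jl}>0$ only if $A_j=A_l$, or $j$ and $l$ are local products on legs of the same kind.

Parallel flights, where every product uses one leg and $\Gamma$ is arbitrary, are the case in which all legs are inbound.

When $S$ is offered, let $P_j(S)$ be the purchase probability of $j$, and let $U_j(S)$ be the expected number of refusals of $j$. The pair $(P(S),U(S))$ is the solution of
$$z+u=\lambda+\Gamma^{\mathsf T}u \tag{1}$$
with $z_j=0$ off $S$ and $u_j=0$ on $S$. In particular, $P_j(S)\ge\lambda_j$ on $S$ and $U_j(S)\ge\lambda_j$ off $S$.

### 2.3. Revenue Loss

We use the LP of Feldman and Topaloglu (2017):
$$\max\{r^{\mathsf T}z:\ (1),\ Az\le c,\ z\ge0,\ u\ge0\}. \tag{2}$$
Add slack variables and fix an optimal basis. Define
$$S^+=\{j:z_j\text{ basic}\},\qquad S^-=\{j:u_j\text{ nonbasic}\},\qquad F=S^+\setminus S^- .$$
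The products in $F$ are **marginal**. The legs with nonbasic slack are **tight** and form the set $I$. An offer set is **admissible** if $S^-\subseteq S\subseteq S^+$. A **matching** assigns to each tight leg a distinct marginal product that uses it.

Let $\delta$ be the minimum of $1$ and all basic variables. The basis is *nondegenerate* if $\delta>0$. The instance $(r,c)$ is **regular** if it has a nondegenerate optimal basis in which every nonbasic variable has a nonzero reduced cost.

Closing a marginal product $j$ lowers the mean consumption per period by
$$b^j=A\big(P(S^+)-P(S^+\setminus\{j\})\big).$$
Put $B=(b^j_i)_{i\in I,\,j\in F}$. The following facts are proved in Appendix A.

**Lemma 1.**

(a) *Every nonnegative solution of (1) is a mixture of points $(P(S),U(S))$ over a chain.*

(b) *We have $S^-\subseteq S^+$ and $|F|=|I|=:k$, and $B$ is nonsingular. Moreover, $b^j_i>0$ for $i\in A_j$, and $b^j_i\le0$ otherwise.*

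(c) *For $c$ outside finitely many hyperplanes, every feasible basis is nondegenerate. The regular instances form an open set of full measure.*

(d) *There is a constant $C$, independent of $c$, with the following property. If $\delta>0$ and $|g-c_I|\le\delta/C$, then some mixture over a chain of admissible sets has mean consumption $g$ on $I$ and at most $c_i-\delta/2$ on each other leg $i$.*

Let $\pi\ge0$ be the capacity prices of the basis, which vanish off $I$. Put
$$\mu=\max_S\,(r-A^{\mathsf T}\pi)^{\mathsf T}P(S),\qquad \Delta(S)=\mu-(r-A^{\mathsf T}\pi)^{\mathsf T}P(S).$$
On solutions of (1), $(r-A^{\mathsf T}\pi)^{\mathsf T}z$ equals a constant plus the nonbasic $z_j$ and $u_j$ weighted by their reduced costs, which are nonpositive. Hence $\Delta(S)=0$ for admissible $S$. In a regular instance, $\Delta(S)>0$ for every other $S$, and $\pi_i>0$ on $I$.

Charging each sale for its seats at the prices $\pi$ gives, for every policy,
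$$\pi^{\mathsf T}x(0)+T\mu-\mathrm E[\text{revenue}]
=\mathrm E\Big[\sum_t\Delta(S_t)+\pi^{\mathsf T}x(T)\Big]\ge0. \tag{3}$$
The loss of a policy is therefore at most $C\,\mathrm E[Y]$, where
$$Y=\#\{t:S_t\text{ is not admissible}\}+\sum_{i\in I}x_i(T).$$
A good control must sell out the tight legs while offering only admissible sets.

## 3. Staggered Release Algorithm

### 3.1. Algorithm Overview

Number the tight legs $1,\dots,k$. A *design* consists of a matching $j_1,\dots,j_k$ and, for each tight leg $i$:

- a set $G_i$ of marginal products that use leg $i$, with $j_i\in G_i$;
- a slope $\sigma_i\ge0$.

Let $a=AP(S^+)$. Each tight leg carries a product of $S^+$, so $a_i>0$ on $I$. Define the $k\times k$ matrices $M$ and $Q$ by
$$Me_i=\big(AP(S^+)-AP(S^+\setminus G_i)\big)_I,\qquad
Q_i=\mathrm{Id}-\frac{Me_ie_i^{\mathsf T}}{a_i+\sigma_i},\qquad Q=Q_k\cdots Q_1 .$$

To interpret $Q_i$, suppose that the tight legs hold $w$ more seats than planned. Leg $i$ loses seats at rate $a_i$ while its threshold rises at rate $\sigma_i$. It therefore closes $G_i$ about $w_i/(a_i+\sigma_i)$ periods late, and the deviation becomes $Q_iw$.

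The algorithm uses constants $\theta\in(0,1)$ and $C_0$, chosen in Appendix B. Put
$$\ell=\delta T/C_0,\qquad \ell_s=\ell\,\theta^{s-1},\qquad h_s=\lceil\ell_s\rceil\quad(s\ge1).$$
Let $K^*=O(\log T)$ be the largest integer with $\ell_{K^*+1}\ge1$. The input is a number of rounds $K\ge0$, which is replaced by $K^*$ if it is larger.

**Staggered Release Algorithm.**

*Step 1 (Calendar).* Divide the horizon into stages $0,1,\dots,K+1$. Stage $s\in\{1,\dots,K\}$ is a round of $k$ turns, one for each tight leg in order, each lasting $2h_s$ periods. Stage $K+1$ lasts $h_{K+1}$ periods. Stage $0$ takes the remaining $T_0$ periods.

*Step 2 (Plan).* In a turn of leg $i$, plan to offer $S^+$ for the first half and $S^+\setminus G_i$ for the second. In stage $K+1$, plan to offer $S^+$. In stage $0$, plan to offer a chain from Lemma 1(d) in increasing order, chosen so that total planned consumption on $I$ is $Tc_I$. Round its switching dates to integers. Each marginal product now has an opening date no later than $T_0$. For $i\in I$, let $\bar x_i(t)$ be the planned consumption after period $t$.

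*Step 3 (Classes).* On tight leg $i$, the classes are, in order, its products in $S^+\setminus G_i$, in $G_i\setminus\{j_i\}$, in $\{j_i\}$, and outside $S^+$. The first class has threshold $0$ and the last has threshold $\infty$. On the other legs, products in $S^+$ have threshold $0$ and the rest have threshold $\infty$.

*Step 4 (Levels).* During a turn of leg $i$ with midpoint $\tau$, give its second class the threshold
$$\big(\bar x_i(\tau)+\sigma_i(t-\tau)\big)^+\quad\text{in period }t+1 . \tag{4}$$
Outside its turns, use the initial threshold of its next turn, or $0$ if none remains. Give the third class threshold $\infty$ before the opening date of $j_i$, and the threshold of the second class afterward.

Each protection level has $O(K+1)$ linear pieces. If $\sigma=0$, the levels are nonincreasing step functions, and each leg changes them on at most $K+1$ dates. The control then only releases seats on dates announced in advance.

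### 3.2. Convergence

We need two conditions.

**Condition 1 (C1).** The optimal basis is nondegenerate.

**Condition 2 (C2).** There is a design for which $Q$ has spectral radius less than one. (This is vacuous if $k=0$.)

**Theorem 1.** *Suppose C1 and C2 hold, and use such a design. There is a constant $C$, depending only on $(A,\lambda,\Gamma,r)$, the basis and the design, such that whenever $T\ge2$ and $\delta^2T\ge C\log T$, the algorithm loses at most*
$$C\big(1+\sqrt T\,e^{-K/C}\big).$$
*With $K=K^*$, it loses at most $C$.*

The proof is in Appendix B. The constant does not grow as $c$ approaches a degenerate value. Only the required horizon does.

The next lemma, proved in Appendix C, supplies the designs.

**Lemma 2.** *C2 holds in each of the following cases.*

(a) *Substitution is within itineraries. One can take $\sigma=0$.*

(b) *The model is a hub model and a matching exists. One can take $\sigma=0$.*

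(c) *The tight legs can be ordered and matched so that the matrix with columns $b_I^{j_1},\dots,b_I^{j_k}$ has positive leading principal minors. This is always possible when there is no diversion.*

The schedule does not need exact forecasts.

**Corollary 1.** *In a regular instance satisfying C2, there is $\varepsilon>0$, independent of $T$, such that the control with $K=K^*$ has uniformly bounded loss under every Markov chain model whose parameters are within $\varepsilon$ of $(\lambda,\Gamma)$.*

For step functions, the order $\log T$ of the number of changes cannot be improved in general.

**Proposition 1.** *Consider one leg and two products with $\Gamma=0$, $r_1>r_2$ and $\lambda_1<c<\lambda_1+\lambda_2$. Every virtual nesting control whose levels change on at most $K$ dates loses at least $\sqrt T/C^{K+1}-C$.*

These two statements are proved in Appendices B and D, respectively.

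## 4. Buy-Up Versus Diversion

In this section the instance is fixed and $T\to\infty$, so constants may depend on $c$.

**Theorem 2.** *Consider a regular instance of a hub model, or a regular instance with at most one tight leg on any network. Then*
$$L_T=\begin{cases}O(1)&\text{if a matching exists},\\[2pt] \Theta(\sqrt T)&\text{otherwise.}\end{cases}$$

**Proof.** Suppose a matching exists. For a hub model, Lemma 2(b) gives C2. With one tight leg, $B$ is a positive scalar by Lemma 1(b), so Lemma 2(c) gives C2. With none, C2 is vacuous. Theorem 1 now applies.

Suppose no matching exists. Lemma 3 in Appendix B shows that $L_T=O(\sqrt T)$ and that every control loses at least $\mathrm E[Y]/C-C$. Lemma 4 in Appendix D shows that $\mathrm E[Y]\ge\sqrt T/C$ for large $T$, uniformly over virtual nesting controls. □

**Theorem 3.** *For any network and any choice model as in §2.2, the following are equivalent.*

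(a) *There is no diversion.*

(b) *$L_T=O(1)$ for every $r$ and every $c$ outside finitely many hyperplanes.*

(c) *$L_T=o(\sqrt T)$ for almost every $(r,c)$.*

*If there is diversion, then $L_T=\Theta(\sqrt T)$ on a nonempty open set of instances $(r,c)$.*

**Proof.** Lemma 1(c), Lemma 2(c) and Theorem 1 show that (a) implies (b), and (b) implies (c). It remains to prove the last statement.

Suppose $\Gamma_{jl}>0$ and leg $1$ belongs to $A_l\setminus A_j$. Then
$$q^-:=P_l(\{j,l\})<q^+:=P_l(\{l\}).$$
Take $c_1\in(q^-,q^+)$ and $c_i>1$ for $i\ne1$. A mixture of $\{l\}$ and $\{j,l\}$ is feasible with $z_l=c_1$ and $z_j=\zeta(c_1)>0$, where $\zeta$ is continuous. Let $\bar r$ be the largest fare of the other products, or $0$ if there are none. Require
$$\bar r<r_j\,\zeta(c_1),\qquad r_j<r_l\,(c_1-q^-).$$
These inequalities define a nonempty open set.

A feasible point with $z_j=0$ earns at most $r_lc_1+\bar r$. By Lemma 1(a), a feasible point with $u_j=0$ is a mixture of sets containing $j$. It therefore has $z_l\le q^-$ and earns at most $r_lq^-+r_j$. Both amounts are less than the revenue of our mixture, so $j$ is marginal.

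Only leg $1$ can be tight, so Lemma 1(b) gives $I=\{1\}$ and $F=\{j\}$. There is no matching, because $1\notin A_j$. Theorem 2 applies to the regular instances in this set, and these form a nonempty open subset. □

**Example 1.** Two parallel flights have one product each, with fares $300$ and $100$. Choice is MNL, with equal weights for the two products and for not buying. Offering one product sells it with probability $1/2$. Offering both sells each with probability $1/3$.

For $c=(0.2,0.5)$, the LP mixes $\{1,2\}$ and $\{2\}$, with $\pi=(250,0)$. Flight 1 is tight and its own product is marginal, so the loss is bounded.

For $c=(0.4,0.5)$, the LP mixes $\{1,2\}$ and $\{1\}$, with $\pi=(100,0)$. Flight 1 is now filled by rationing the cheap product on flight 2. When flight 1 sells slowly, the firm should close that product, but flight 2 does not see the need. Every schedule of protection levels loses order $\sqrt T$ or more.

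**Example 2.** Consider a regular instance with any number of parallel flights, one MNL segment, and distinct fares within each flight. A marginal product $j$ on flight $i$ can be removed from $S^+$ without changing the adjusted revenue $\mu$. Under MNL this forces $r_j-\pi_i=\mu$, so each flight has at most one marginal product.

Since $|F|=|I|$, Theorem 2 gives a simple test. The loss is of order $\sqrt T$ if the LP offers some fare for only part of the horizon on a flight that it does not fill. Otherwise the loss is bounded.

## 5. Conclusions

Under stationary Markov chain choice, buy-up and diversion have different consequences for virtual nesting. Without diversion, a precomputed schedule comes within a constant of the optimal policy on every network at almost all capacities. With diversion, the product that regulates a leg may lie elsewhere in the network. This can create a loss of order $\sqrt T$ that no tuning of the schedule removes.

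Our demand model is narrower than the general sample path model of van Ryzin and Vulcano (2008), and our constants may grow quickly with the network. We have not treated degenerate capacities. Nor have we classified individual instances on general networks with diversion and several tight legs. There, C1 and C2 are sufficient conditions only.

## Appendix A. Proof of Lemma 1

(a) We use the decomposition of Feldman and Topaloglu (2017). Let $S$ be the support of $z$. Subtract from $(z,u)$ the largest multiple $t(P(S),U(S))$ that leaves a nonnegative remainder $(z',u')$. Then
$$z'+u'=(1-t)\lambda+\Gamma^{\mathsf T}u'.$$
Summing coordinates shows that $t\le1$, and that the remainder vanishes if $t=1$. If $t<1$, then $u'_j>0$ off $S$, so $z'_j=0$ for some $j\in S$. Divide the remainder by $1-t$ and repeat. The supports strictly decrease.

(b) The argument applies to any feasible basis. Since $z_j+u_j\ge\lambda_j>0$, at least one of $z_j,u_j$ is basic. Thus $S^-\subseteq S^+$. Counting basic variables gives $n+|F|+m-|I|=n+m$.

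Let $\mathcal H$ be the affine space of solutions of (1) with $z=0$ off $S^+$ and $u=0$ on $S^-$. It is parametrized by $u_F$, because principal submatrices of $\mathrm{Id}-\Gamma^{\mathsf T}$ are invertible. By the basis property, it is also parametrized by $(Az)_I$. The point of $S^+$ has $u_F=0$, and the point of $S^+\setminus\{j\}$ has $u_F$ equal to a positive multiple of $e_j$. Hence $B$ is nonsingular.

Closing $j$ affects only customers who would have bought it. Each gives up one seat on every leg of $j$ and takes at most one seat on any leg. With positive probability she takes none. This gives the signs.

(c) If only one of $z_j,u_j$ is basic, it is positive. For $j\in F$, neither vanishes identically on $\mathcal H$, so both are nonzero affine functions of $c$. So is every basic slack. This proves the first claim.

Each nonbasic reduced cost is a linear function of $r$. It is not identically zero, since a direction that preserves the equations and fixes $z$ also fixes $u$ and the slacks. Thus almost every instance is regular. Regularity is defined by strict inequalities, so it is an open condition.

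(d) The point of $\mathcal H$ with $(Az)_I=g$ differs from the optimum by $O(|g-c_I|)$ in every variable. For a suitable $C$, its basic variables are at least $\delta/2$. Apply (a). The sets used are admissible because $z=0$ off $S^+$ and $u=0$ on $S^-$. □

## Appendix B. Analysis of the Algorithm

### B.1. Proof of Theorem 1

Choose a norm $\|\cdot\|$ and $\gamma\in(0,1)$ with $\|Qw\|\le\gamma\|w\|$ for all $w$. Fix $\theta\in(\gamma,1)$. No constant in this proof depends on $c$ except through the basis.

**The plan exists.** The stages after stage $0$ have total length
$$H\le(4k+2)\ell/(1-\theta).$$
Stage $0$ must have mean consumption $g=(Tc_I-\bar x(T_0))/T_0$ on $I$. Since $0<c_i\le1$ on $I$, we have $|g-c_I|\le H/T_0$. Choose $C_0$ so large that Lemma 1(d) applies and $H\le\delta T/16$. Rounding gives $|x_I(0)-\bar x(0)|\le k+1$. The hypothesis on $T$ also gives $\ell\ge\sqrt T$.

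**An auxiliary system.** Consider a system with the same customers in which inventories may become negative. It offers the planned sets in stages $0$ and $K+1$. In a turn of leg $i$ with midpoint $\tau$, it offers $S^+$ in period $t+1$ if
$$D(t):=x_i(t)-\bar x_i(\tau)-\sigma_i(t-\tau)>0,$$
and $S^+\setminus G_i$ otherwise. All its offers are admissible.

In this system, let $w(t)=x_I(t)-\bar x(t)$, and let $W_s$ be $\|w\|$ at the start of stage $s$. Let $\xi_t$ be $AP(S_t)$ minus the consumption in period $t$. These vectors are martingale differences with $|\xi_t|\le1$. Put
$$\eta_s=1+\max\Big|\sum\xi_t\Big|,$$
where the maximum is over intervals of periods in stage $s$.

**One turn.** Suppose a turn of leg $i$ in stage $s$ begins with deviation $w$. Until $G_i$ closes,
$$\big|D(t)-w_i+(a_i+\sigma_i)(t-\tau)\big|\le\eta_s .$$
The function $D$ is nonincreasing and falls by at most $1+\sigma_i$ per period. If $|w_i|+\eta_s<a_ih_s$, it starts positive and first becomes nonpositive at a time $t^*$ within the turn, where
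$$\big|(a_i+\sigma_i)(t^*-\tau)-w_i\big|\le\eta_s+1+\sigma_i .$$
The deviation at the end of the turn is therefore
$$w-(t^*-\tau)Me_i+\sum\xi_t=Q_iw+O(\eta_s). \tag{5}$$
Throughout the turn, the deviation is $O(|w|+\eta_s)$.

**One round.** Apply (5) $k$ times. There are constants $C_1$ and $\kappa>0$ such that $W_s+\eta_s\le\kappa\ell_s$ implies
$$W_{s+1}\le\gamma W_s+C_1\eta_s \tag{6}$$
and $|w(t)|\le C_1(W_s+\eta_s)$ throughout stage $s$. By decreasing $\kappa$, we also ensure that
$$|w(t)|<h_{s+1}\min_{i\in I}a_i\quad\text{throughout stage }s. \tag{7}$$
In stage $0$, we have $\|w(t)\|\le C\eta_0$.

Put $\ell_0=\ell$, and call stage $s$ *calm* if $\eta_s\le\kappa'\ell_s$. Choose $\kappa'>0$ so small that
$$\kappa'\le\kappa/2,\qquad C_1\kappa'\le(\theta-\gamma)\kappa/2,$$
and that a calm stage $0$ satisfies (7), $W_1\le\kappa\ell_1/2$ and $\eta_0\le\delta T/16$. By induction, if stages $0,\dots,s$ are calm, where $s\le K$, then (7) holds in all of them and
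$$W_{s+1}\le\kappa\ell_{s+1}/2. \tag{8}$$

**The two systems agree through these stages.** After a calm stage $0$, a leg outside $I$ has at least
$$\delta T_0/2-k-1-\eta_0>H$$
seats, so it never runs out.

In stage $s\le K$, the planned inventory of tight leg $i$ is at least $a_ih_{s+1}$. Outside its own turns, the planned inventory also exceeds the threshold of its second class by at least $a_ih_{s+1}$. Indeed, $S^+$ is planned for the first half of its next turn, or for stage $K+1$ if no turn remains.

By (7), all inventories are positive, and no leg closes $G_i$ through its finite threshold outside its own turn. During a turn, (4) gives exactly the rule $D(t)>0$. The actual control therefore makes the auxiliary offers.

**The expected loss.** The maximal Azuma–Hoeffding inequality gives
$$\Pr(\text{stage }s\text{ is not calm})\le Ce^{-\ell_s/C},\qquad \mathrm E[\eta_s]\le C\sqrt{\ell_s}\qquad(s\ge1).$$
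It also gives $\mathrm E[\eta_0]\le C\sqrt T$. Stage $0$ fails to be calm with probability at most $Ce^{-\ell^2/(CT)}$, which is at most $C/T$ by the hypothesis on $T$. We distinguish three cases.

*Stage $0$ is not calm.* Here $Y\le(k+1)T$, so this case contributes at most $C$ to $\mathrm E[Y]$.

*The first stage that is not calm is $s\in\{1,\dots,K\}$.* At its start, at most $C\ell_s$ periods remain, and by (8) the tight legs hold at most $C\ell_s$ seats. Hence $Y\le C\ell_s$. The total contribution is at most $C\sum_s\ell_se^{-\ell_s/C}\le C$, because the $\ell_s$ form a geometric sequence.

*Stages $0,\dots,K$ are calm.* In the last stage, the auxiliary deviation is at most $Z=C(W_{K+1}+\eta_{K+1})$. Both systems offer $S^+$ until a tight leg runs out. If leg $i$ runs out at time $t$, then $a_i(T-t)\le Z$, and every tight leg holds at most $T-t+Z$ seats. If none runs out, each ends with at most $Z$ seats. Thus $Y\le CZ$.

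Iterating (6) and using $\gamma<\theta<\sqrt\theta$, the third case contributes at most
$$C\Big(\gamma^K\sqrt T+\sum_{s=1}^K\gamma^{K-s}\sqrt{\ell_s}+\sqrt{\ell_{K+1}}\Big)
\le C\big(\gamma^K\sqrt T+\sqrt{\ell_{K+1}}\big).$$
This is at most $C\sqrt T\,\theta^{K/2}$. For $K=K^*$, it is at most $C$, since $\ell\theta^{K^*}<1/\theta$ and $\ell\ge\sqrt T$. Identity (3) completes the proof. □

### B.2. Proof of Corollary 1

Keep the nominal $P$ in the definition of $\xi_t$. Under the perturbed model, the conditional mean of $\xi_t$ is $O(\varepsilon)$. For small $\varepsilon$, which may depend on $\delta$, this bias contributes at most $\kappa'\ell_s/2$ to each $\eta_s$. The bounds on the probabilities of stages that are not calm keep their form, and the pathwise arguments are unchanged.

If stages $0,\dots,K^*$ are calm, then $W_{K^*+1}$ is bounded by (8), and $\eta_{K^*+1}\le1+h_{K^*+1}\le C$. Hence $\mathrm E[Y]\le C$. By regularity, the same basis is optimal for all nearby models, with uniformly bounded prices. Apply (3) to the perturbed model. □

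### B.3. Two Benchmarks

**Lemma 3.** *In a regular instance, every policy loses at least $\mathrm E[Y]/C-C$, and $L_T=O(\sqrt T)$.*

**Proof.** By regularity, the right side of (3) is at least $\mathrm E[Y]/C$. For the first claim it thus suffices to exhibit an unrestricted policy with bounded $\mathrm E[Y]$. This is essentially the result of Jasin and Kumar (2012), who also use geometrically shrinking intervals. It follows from §B.1 as well.

Give each $j\in F$ a turn, in which the plan closes $j$ at the midpoint $\tau$. Let the policy observe the whole deviation $w$ at the start of the turn and close $j$ at time
$$t^*=\tau+\lfloor(B^{-1}w)_j\rfloor,$$
truncated to the turn. It follows the plan in stages $0$ and $K^*+1$, and it stops selling if a leg runs out. Equation (5) then holds with the matrices $\mathrm{Id}-Be_je_j^{\mathsf T}B^{-1}$, whose product is zero. The rest of §B.1 applies, with no thresholds to check.

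For the second claim, apply Lemma 1(d) with $g=c_I$, and offer the chain in increasing order over the whole horizon. This is a virtual nesting control: order the classes by opening date, and lower each threshold from $\infty$ to $0$ on that date.

The last set of the chain sells on every tight leg and is offered for a fixed fraction of the horizon. Hence the planned inventory of every leg at time $t$ is at least $(T-t)/C-C$. As in the third case of §B.1,
$$Y\le C\Big(1+\max_t\Big|\sum_{t'\le t}\xi_{t'}\Big|\Big),$$
where $\xi$ refers to the system that always follows this plan. The expectation is $O(\sqrt T)$. □

## Appendix C. Proof of Lemma 2

Parts (a) and (b) adapt the classical convergence proofs for Gauss–Seidel iteration (Varga 2000). In each, we find a norm that $Q_i$ strictly reduces whenever $w_i\ne0$. If $w_i=0$, then $Q_iw=w$. A full round therefore strictly reduces the norm of every nonzero vector, and compactness gives $\|Q\|<1$. Note that $M_{ii}\le a_i$ always holds.

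(a) Here $b^j=d_jA_j$ with $d_j>0$. By Lemma 1(b), the submatrix $A_{IF}$ is nonsingular, and a nonzero term of its determinant gives a matching. Distinct marginal products have distinct itineraries, so their closures affect disjoint groups of customers.

Let $G_i$ contain all marginal products that use leg $i$. The effects of the closures add, so
$$M=A_{IF}\operatorname{diag}(d)\,A_{IF}^{\mathsf T}$$
is positive definite. For $\|w\|^2=w^{\mathsf T}M^{-1}w$ and $\sigma=0$,
$$\|Q_iw\|^2=\|w\|^2-\Big(2-\frac{M_{ii}}{a_i}\Big)\frac{w_i^2}{a_i}\le\|w\|^2-\frac{w_i^2}{a_i}.$$

(b) Take $G_i=\{j_i\}$ and $\sigma=0$. Put $\chi_i=1$ on inbound legs and $\chi_i=-1$ on outbound legs. Let $\tilde M$ and $\tilde Q_i$ be the conjugates of $M$ and $Q_i$ by $\operatorname{diag}(\chi_I)$.

If $j_i$ is connecting, column $i$ of $\tilde M$ has some $d>0$ on the diagonal, $-d$ at the other leg of $j_i$ if that leg is tight, and zeros elsewhere. If $j_i$ is local, its refused customers use at most one leg, of the same kind. In both cases the off-diagonal entries are nonpositive and the column sum is nonnegative.

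For $\varepsilon>0$, the matrix $\tilde M+\varepsilon\,\mathrm{Id}$ is thus strictly diagonally dominant and has a nonnegative inverse. Since $\tilde M$ is nonsingular, $\tilde M^{-1}\ge0$. The vector $p^{\mathsf T}=\mathbf 1^{\mathsf T}\tilde M^{-1}$ is positive. Moreover, $\tilde Q_i\ge0$ and
$$p^{\mathsf T}\tilde Q_i=p^{\mathsf T}-e_i^{\mathsf T}/a_i .$$
Therefore $Q_i$ reduces the norm $\sum_{i'}p_{i'}|w_{i'}|$ by at least $|w_i|/a_i$.

(c) Take $G_i=\{j_i\}$, so that $M$ has positive leading principal minors. There is a positive vector $d$ such that all eigenvalues of $M\operatorname{diag}(d)$ have positive real part. This is due to Fisher and Fuller (1958), and we recall the induction.

Choose $d_1,\dots,d_{k-1}$ for the leading block. At $d_k=0$, there are $k-1$ eigenvalues with positive real part and a simple zero eigenvalue. For small $d_k>0$, the former keep positive real part and the latter stays real. It is positive because the determinant is positive.

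Now choose $\sigma_i$ so that $1/(a_i+\sigma_i)=\varepsilon d_i$. For small $\varepsilon$, the slopes are nonnegative and
$$Q=\mathrm{Id}-\varepsilon\big(M\operatorname{diag}(d)+O(\varepsilon)\big)$$
has spectral radius less than one.

Finally, suppose there is no diversion. Then $b^j_i=0$ for $i\notin A_j$, so $B\ge0$, and its positive entries are exactly those with $i\in A_j$. Expand $\det B$ along the last row. Some term has the sign of $\det B$. (It has a positive relative gain in the sense of Bristol 1966.) Move its column to the last position. The last diagonal entry is now positive, and so is the ratio of the determinant to the leading minor of order $k-1$.

The leading block is again nonnegative and nonsingular, so we can repeat the step. Permuting its columns does not change the ratios already fixed. At the end, the diagonal is positive and defines a matching, and all leading principal minors are positive. □

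## Appendix D. Lower Bounds

**Lemma 4.** *Under the hypotheses of Theorem 2, suppose there is no matching. Then, for all large $T$, every virtual nesting control has $\mathrm E[Y]\ge\sqrt T/C$.*

### D.1. A Perturbed Demand Stream

We use the two-point method of statistical lower bounds (Tsybakov 2009). Fix a product $l$ and a constant $\beta>0$. Build a second demand stream from the first as follows. Independently, with probability $\beta/\sqrt T$, replace each empty list by the list containing only $l$. Run the same control on both streams, and mark quantities in the second system by primes. Let $N$ be the number of replacements, which is binomial with mean $\lambda_0\beta\sqrt T$.

For a suitable $l$, we will prove the pathwise inequality
$$N\le C(Y+Y'+Z),\qquad\text{where } Z\ge0 \text{ and } \mathrm E[Z]\le C\sqrt T, \tag{9}$$
with $C$ independent of $\beta$ and of the control.

This suffices for Lemma 4. For a large fixed $\beta$ and all large $T$, the Markov and Chebyshev inequalities give
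$$\Pr(Y+Y'\ge2\sqrt T)\ge1/2 .$$
Both the empty list and the list containing only $l$ have positive probability in the original model. The likelihood ratio of the two streams therefore has second moment at most $(1+C\beta^2/T)^T\le e^{C\beta^2}$. By the Cauchy–Schwarz inequality,
$$\Pr(Y'\ge\sqrt T)^2\le e^{C\beta^2}\Pr(Y\ge\sqrt T).$$
One of these two probabilities is at least $1/4$, so $\Pr(Y\ge\sqrt T)\ge e^{-C\beta^2}/16$.

Call a period *good* if both systems offer admissible sets. At most $Y+Y'$ periods are not good.

### D.2. Proof of (9) with One Tight Leg

Let $I=\{1\}$ and $F=\{j\}$, with $1\notin A_j$, and write $b=b^j$. By Lemma 1(b), $b_1<0$, and $b_i>0$ for $i\in A_j$. Choose $l\in S^-$ that uses leg $1$. Such a product exists because that leg is tight.

Let $\nu(t)$ count the good periods up to $t$ in which only the second system offers $j$, minus those in which only the first does. Let $N(t)$ count replacements up to $t$. Then
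$$x(t)-x'(t)=N(t)A_l+\nu(t)\,b+\psi(t)+\rho(t),\qquad |\rho(t)|\le Y+Y'. \tag{10}$$
Here $\rho$ collects the periods that are not good. The increment of $\psi$ in period $t$ is
$$\big(\nu(t)-\nu(t-1)\big)(\omega_t-b),$$
where $\omega_t$ is the original customer's consumption under $S^+$ minus her consumption under $S^-$. The first factor is known before she arrives, and $\mathrm E[\omega_t]=b$. So $\psi$ is a martingale with bounded increments, and $Z=1+\max_t|\psi(t)|$ has $\mathrm E[Z]\le C\sqrt T$.

Suppose $\nu$ increases in period $t+1$. The second system offers $j$ and the first does not, so $x_i(t)<x_i'(t)$ for some $i\in A_j$. By (10), $b_i\nu(t)<Z+Y+Y'$. Hence $\nu(T)\le C(Z+Y+Y')$.

On leg $1$, equation (10) now gives
$$Y\ge x_1(T)-x_1'(T)\ge N-C(Z+Y+Y'),$$
which proves (9).

### D.3. Proof of (9) for a Hub Model

By Hall's theorem, some set $J\subseteq I$ is used by fewer than $|J|$ marginal products. Take $J$ minimal. Every marginal product that uses a leg of $J$ is connecting and has both legs in $J$. Otherwise, deleting its only leg in $J$ would give a smaller such set.

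With $\chi$ as in Appendix C, give a sale of product $j$ the score
$$\varphi_j=\sum_{i\in J}\chi_iA_{ij}\in\{-1,0,1\}.$$
A period without a sale scores zero. All marginal products score zero.

Some local product $l\in S^-$ uses a leg of $J$. If not, every local product in $S^+$ would score zero, and closing a marginal product would never change a customer's score. The rows of $B$ indexed by $J$ would then be linearly dependent. By symmetry, assume that $l$ is inbound.

**The inventories stay ordered.** We claim that $x'_i\le x_i$ on inbound legs and $x'_i\ge x_i$ on outbound legs at all times. A replacement preserves this order. For any other customer, a first violation on inbound leg $i$ would require $x_i=x_i'$ and a sale on $i$ in the first system only.

- If the customer is local, the product she buys is also offered in the second system. That system offers a subset of the first system's inbound local products, so she buys the same product there.
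- If she is connecting, the second system has at least as many seats on her outbound leg. It therefore offers that product too, and she buys on the same itinerary.

Neither case gives a violation. Outbound legs are handled by exchanging the two systems.

**The scores separate.** In a good period, a replacement scores one in the second system and zero in the first. Every other customer in a good period scores at least as much in the second system:

- A connecting itinerary with nonzero score has no marginal product, so both systems offer the same products on it.
- If an inbound local customer buys on $J$ in the first system, her product belongs to $S^-$. By the inventory order, she also buys it in the second.
- If an outbound local customer buys on $J$ in the second system, she likewise buys the same product in the first.

In any other period, the score difference is at least the replacement indicator minus $2$. Summing over periods,
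$$N-2(Y+Y')\le\sum_{i\in J}\chi_i\big(x_i(T)-x_i'(T)\big)\le Y+Y'.$$
This proves (9) with $Z=0$ and completes the proof of Lemma 4. □

### D.4. Proof of Proposition 1

The instance is regular, with $S^-=\{1\}$ and $S^+=\{1,2\}$. Let $y(t)$ be the threshold of product 2. Let $X$ be the inventory of a system that starts at $x(0)$, always sells product 1, even below zero inventory, and sells product 2 when $X>y(t)$.

With common customers, $x-X$ is nonnegative and increases only when the actual control refuses product 1. Hence $|X(T)|\le Y$.

Put $p=\lambda_1/(\lambda_1+\lambda_2)$ and $f_t(x)=\mathrm E[X(T)\mid X(t)=x]$. Two copies of $X$ that start one seat apart stay one seat apart until they merge. They merge only when a request for product 2 finds them on opposite sides of the threshold. While the threshold is constant, they enter this position at most once, and they survive it with probability at least $p$. Therefore
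$$p^{K+1}\le f_t(x+1)-f_t(x)\le1 .$$

The martingale $f_t(X(t))$ thus has increments bounded by one and conditional variances at least $\lambda_0\lambda_1p^{2K+2}$. For $V=X(T)-\mathrm E[X(T)]$, this gives
$$\mathrm E[V^2]\ge\lambda_0\lambda_1p^{2K+2}\,T,\qquad \mathrm E[V^4]\le CT^2 .$$
By Hölder's inequality,
$$2\,\mathrm E[Y]\ge\mathrm E|V|\ge\frac{\mathrm E[V^2]^{3/2}}{\mathrm E[V^4]^{1/2}}\ge\frac{p^{3K+3}\sqrt T}{C}.$$
Lemma 3 completes the proof. □
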